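# ITERATION LOWER BOUNDS FOR A SMOOTHING NEWTON ALGORITHM ON ONE-DIMENSIONAL OBSTACLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the smoothing Newton algorithm of Tian, Yu, Zhang and Ye can gain from better parameters on one of its test problems, the one-dimensional obstacle problem with $n$ nodes. With its original rule, a fixed initial smoothing parameter and uniformly bounded initial points, it needs $\Omega(n/\ln^3 n)$ iterations on every fixed $C^2$ obstacle that has negative curvature somewhere outside the contact set. We then construct obstacles with entries of $O(\ln n)$ bits on which every choice of step lengths in $[0,1]$ and of nonincreasing smoothing parameters needs $\Omega(n^{1/4}/\sqrt{\ln n})$ iterations. Here the initial point may be any point of the smoothing path with parameter at least $\sqrt2$, and the iterates need not stay positive or close to the path. From points of the path, some choice of parameters always attains $O(n^{1/3})$ iterations up to a logarithmic factor.

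**Keywords.** Iteration complexity; Lower bound; Obstacle problem; Smoothing Newton method.

**2020 MSC.** 65K05, 90C33, 90C60.

## 1. Introduction

In [10], Tian, Yu, Zhang and Ye gave a smoothing Newton algorithm for Potra's linear weighted complementarity problem [8]. One of their test problems is the discrete obstacle problem, which has zero weights and asks for $(x,s)\in\mathbb R^n\times\mathbb R^n$ with
$$x\ge0,\quad s\ge0,\quad xs=0,\quad s=Mx+q.\tag{1.1}$$
Here $M=\operatorname{tridiag}(-1,2,-1)$, $q=M\psi$, and $u=x+\psi$ is the height of a string stretched over the obstacle $\psi\in\mathbb R^n$. In [10, Table 3], the average iteration count grows almost linearly, from $4.6$ at $n=100$ to $36.4$ at $n=3000$. This raises the question whether better step lengths and smoothing parameters could remove the dependence on $n$.

Several upper bounds are available for related methods. Burke and Xu [3] bounded the complexity of a non-interior method in terms of condition numbers. Dai et al. [4] obtained the square-root bound of interior-point theory for a path-following smoothing Newton method. Vladu [12] reached the exponent $1/3$ with an interior-point method for symmetric M-matrices.

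The lower bounds known to us concern other algorithms. Dussault et al. [5] showed that a globalized Newton-min method can need $n$ iterations. Closest to our work, Papadopoulos and Hintermüller [7] proved that the primal-dual active set method [6] releases nodes from an obstacle only one layer at a time. That method uses full steps and no smoothing. The interior-point bounds in [1, 11] concern positive iterates, and those in [1] also assume a neighborhood of the central path. A smoothing method is free to cross the obstacle, so these arguments do not apply to it.

In this paper, we prove two lower bounds for the whole family of smoothing functions in [10].

- Theorem 4.2 gives $\Omega(n/\ln^3n)$ iterations for the rule of [10], from uniformly bounded initial points with a fixed smoothing parameter. It applies to every fixed $C^2$ obstacle with negative curvature somewhere outside the contact set.
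- Theorem 4.4, the main result, gives $\Omega(n^{1/4}/\sqrt{\ln n})$ iterations on a comb-shaped obstacle, from initial points on or near the smoothing path with parameter at least $\sqrt2$. It covers all step lengths in $[0,1]$ and all nonincreasing smoothing parameters, even if they are chosen with knowledge of the solution.

The second bound rests on a dichotomy. In one iteration, either the string approaches at most two new teeth of the comb, or it passes through a tooth. In the latter case it sticks to that tooth and is released slowly, by a smoothed and damped version of the effect studied in [7].

Section 2 collects properties of the smooth reformulation. Section 3 states the algorithm with free parameters, analyzes its steps, and adapts Vladu's argument to obtain an upper bound. Section 4 contains the examples and lower bounds, and Section 5 concludes.

We use the following notation. Products and inequalities of vectors are componentwise, $e$ is the all-ones vector, $a_+=\max\{a,0\}$, and $\|\cdot\|$ is the 2-norm. We put $N=n+1$ and extend vectors in $\mathbb R^n$ by zero at the nodes $0$ and $N$. For any function $v$ of the nodes, $(Mv)_i=2v_i-v_{i-1}-v_{i+1}$. The unique solution of (1.1) is $(x^*,s^*)$, and $u^*=x^*+\psi$. The letters $c,C$ denote positive constants independent of $n$.

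## 2. The Smooth Reformulation of the Obstacle Problem

Fix $\tau\in[0,1]$. To a smoothing parameter $\mu\ge0$ we always associate $\nu=\mu/\sqrt{1+\tau}$. For zero weight, the smoothing function of [10] is
$$\phi(\mu,a,b)=a+b-h,\qquad h=\sqrt{a^2+b^2-2\tau ab+2(1+\tau)\nu^2}.$$
It is concave and positively homogeneous, since $h$ is a seminorm. For $z=(\mu,x,s)$, let
$$H(z)=\begin{pmatrix}\mu\\ s-Mx-q\\ \Phi(z)\end{pmatrix},\qquad \Phi_i(z)=\phi(\mu,x_i,s_i).$$
The identity
$$(a+b)^2-h^2=2(1+\tau)(ab-\nu^2)\tag{2.1}$$
shows that, for $a>0$,
$$\phi(\mu,a,b)\le0\iff b\le\nu^2/a.\tag{2.2}$$
The *smoothing path* consists of the positive solutions $(x(\nu),s(\nu))$ of $s=Mx+q$, $xs=\nu^2e$, for $\nu>0$. It is a smooth curve, because $x(\nu)$ minimizes the strongly convex function $\frac12x^TMx+q^Tx-\nu^2\sum_i\ln x_i$.

**Lemma 2.1.** *Let $\nu>0$, $\omega=\phi(\mu,a,b)/(1+\tau)$, $\tilde a=a-\omega$ and $\tilde b=b-\omega$. Then $\tilde a,\tilde b>0$ and*
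$$\tilde a\tilde b=\nu^2+\tfrac12(1-\tau)\omega^2.\tag{2.3}$$
*The gradient of $\phi$ with respect to $(\nu,a,b)$ is a positive multiple of $(-\beta,\kappa,1)$, where $\kappa=\tilde b/\tilde a$ and $\beta=2\nu/\tilde a$. Moreover,*

(i) $0<\beta\le2\sqrt\kappa$;

(ii) $\kappa^{-1/2}\le1+(a-b)_+/\nu$;

(iii) *if $a>b$, then $\kappa\le(\nu^2+b^2)/(a-b)^2$.*

*Proof.* We have $h=a+b-(1+\tau)\omega$. Substitution in (2.1) gives (2.3), and differentiation gives
$$h\nabla\phi=\big(-2(1+\tau)\nu,\ h-a+\tau b,\ h-b+\tau a\big)=(1+\tau)(-2\nu,\tilde b,\tilde a).$$
Since $h>|a-\tau b|$ and $h>|b-\tau a|$, both $\tilde a$ and $\tilde b$ are positive.

Part (i) follows from $\tilde a\tilde b\ge\nu^2$. For $t=\kappa^{-1/2}$, we have $t-1/t=(a-b)/\sqrt{\tilde a\tilde b}\le(a-b)_+/\nu$, which gives (ii). Finally, $\omega^2/2\le b^2+\tilde b^2$, so (2.3) yields
$$\tilde b(a-b)=\tilde a\tilde b-\tilde b^2\le\nu^2+b^2.$$
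Together with $\tilde a>a-b$, this proves (iii). □

We will often use the discrete maximum principle in the following form.

**Lemma 2.2.** *Suppose that $v_a,v_b\le0$ and that $(Mv)_i\le0$ whenever $a<i<b$ and $v_i>0$. Then $v_i\le0$ for $a\le i\le b$.*

*Proof.* Otherwise the leftmost maximizer $i$ has $v_i>0$ and $(Mv)_i>0$. □

In particular, $M+\operatorname{diag}(\kappa)$ has a nonnegative inverse for every vector $\kappa\ge0$.

**Lemma 2.3.** *Let $z=(\mu,x,s)$ with $\mu\ge0$.*

(i) *If $s=Mx+q$ and $\Phi(z)\le0$, then $u_i\le\|\psi\|_\infty+\nu N/2$ for all $i$.*

(ii) *If $N\ge5$, then $\|x-x^*\|_\infty\le N^2\|H(z)\|$.*

*Proof.* (i) Let $\xi_i=\sqrt{i(N-i)}\le N/2$. Then
$$\xi_{i-1}+\xi_{i+1}\le2\sqrt{\xi_i^2-1}\le2\xi_i-1/\xi_i.$$
If $u_i>\|\psi\|_\infty+\nu\xi_i$, then $x_i>\nu\xi_i$, and (2.2) gives $(Mu)_i=s_i\le\nu/\xi_i\le\nu(M\xi)_i$. Apply Lemma 2.2 to $u-\|\psi\|_\infty-\nu\xi$.

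(ii) First, $|\min\{a,b\}|\le2|\phi(0,a,b)|$. Indeed, if $a,b>0$, then (2.1) gives $\phi(0,a,b)\ge ab/(a+b)$. If $a\le\min\{0,b\}$, then $h\ge b$, so $\phi(0,a,b)\le a$. The remaining case is symmetric. Since $|\phi(\mu,a,b)-\phi(0,a,b)|\le\sqrt2\mu$, we obtain
$$\eta:=\|\min\{x,Mx+q\}\|_\infty\le6\|H(z)\|.$$
Put $v_i=\eta(1+i(N-i)/2)$, so that $(Mv)_i=\eta$. If $x_i-x_i^*>v_i$, then $x_i>\eta$, whence $(M(x-x^*))_i\le\eta$. If $x_i^*-x_i>v_i$, then $x_i^*>0$ and $s_i^*=0$, whence $(M(x^*-x))_i\le\eta$. Lemma 2.2 gives $|x_i-x_i^*|\le v_i\le6(1+N^2/8)\|H(z)\|$. □

## 3. Algorithm and Complexity Analysis

We keep the Newton equation of [10], which belongs to the framework of Qi, Sun and Zhou [9], and leave its two parameters free.

**Algorithm 3.1** (A smoothing Newton method with free parameters).

**Step 0.** Take $z^0=(\mu_0,x^0,s^0)$ with $\mu_0>0$ and a tolerance $\varepsilon>0$. Put $k=0$.

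**Step 1.** Terminate if $\|H(z^k)\|\le\varepsilon$.

**Step 2.** Select any $\sigma_k\in[0,1]$ and solve $H(z^k)+H'(z^k)d_k=(\sigma_k\mu_k,0,0)$.

**Step 3.** Select any $\alpha_k\in(0,1]$, with $\alpha_k<1$ if $\sigma_k=0$.

**Step 4.** Put $z^{k+1}=z^k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

The algorithm of [10] fixes $\sigma\in(0,1/2)$ and $\delta\in(0,1)$ and takes
$$\sigma_k=\min\{\sigma,\mu_k\},\qquad\alpha_k\in\{1,\delta,\delta^2,\dots\},\tag{3.1}$$
where $\alpha_k$ is determined by an Armijo test.

Call $\hat z^k=z^k+d_k$ the *Newton point*. Let $\kappa^k,\beta^k$ be the vectors given by Lemma 2.1 at $z^k$. Homogeneity gives $\Phi(z^k)+\Phi'(z^k)d_k=\Phi'(z^k)\hat z^k$, so Step 2 is equivalent to
$$\hat\nu_k=\sigma_k\nu_k,\qquad\hat s^k=M\hat x^k+q,\qquad\hat s^k+\kappa^k\hat x^k=\hat\nu_k\beta^k.\tag{3.2}$$
This system has a unique solution, and $0<\nu_{k+1}\le\nu_k$. By concavity, $\Phi(\hat z^k)\le0$. Thus Lemma 2.3(i) applies to every Newton point.

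The use of concavity to preserve $\Phi\le0$ is familiar from non-interior path following; see [2]. For nonnegative obstacles it has a further consequence.

**Lemma 3.2.** *Let $\psi\ge0$, $s^0=Mx^0+q$ and $\Phi(z^0)\le0$. Then, for all $k$, we have $s^k=Mu^k$, $\Phi(z^k)\le0$, and*
$$s^{k+1}+\kappa^kx^{k+1}\le\nu_{k+1}\beta^k,\qquad\frac{u^{k+1}}{\nu_{k+1}}\ge\frac{u^k}{\nu_k}.\tag{3.3}$$

*Proof.* The first two properties define a convex set that contains $z^0$ and all Newton points. By homogeneity, $\Phi(z^k)\le0$ means that $r:=\nu_k\beta^k-s^k-\kappa^kx^k\ge0$. By (3.2),
$$\nu_{k+1}\beta^k-s^{k+1}-\kappa^kx^{k+1}=(1-\alpha_k)r,$$
which proves the first inequality. It also gives
$$\big(M+\operatorname{diag}(\kappa^k)\big)\Big(\frac{u^{k+1}}{\nu_{k+1}}-\frac{u^k}{\nu_k}\Big)=\Big(\frac1{\nu_{k+1}}-\frac1{\nu_k}\Big)\kappa^k\psi+\Big(\frac1{\nu_k}-\frac{1-\alpha_k}{\nu_{k+1}}\Big)r.$$
The right side is nonnegative because $(1-\alpha_k)\nu_k\le\nu_{k+1}\le\nu_k$. The matrix has a nonnegative inverse, so the second inequality follows. □

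The next lemma limits how fast the string can leave a concave part of the obstacle.

**Lemma 3.3.** *Let $\ell\ge1$ and $\bar q>0$. Suppose that $q_i\ge\bar q$ and $x_i^k-s_i^k\le(\ell-1)\nu_k$ for $a\le i\le b$. Let*
$$R\ge\max\{\bar q,\ 2\|\psi\|_\infty+\nu_kN/2\},\qquad D=\lceil2\ell\ln(12R/\bar q)\rceil+1.$$
*Then, for $a+D\le i\le b-D$,*
$$\hat x_i^k\le2\ell\hat\nu_k,\qquad\hat x_i^k-\hat s_i^k\le(4\ell\hat\nu_k-\bar q)_+.$$

*Proof.* Omit the index $k$ and put $r=2\ell\hat\nu$. On $[a,b]$, Lemma 2.1 gives $\kappa_i\ge\ell^{-2}$ and $\beta_i/\kappa_i\le2\ell$. Hence, by (3.2),
$$(M\hat x)_i\le-\kappa_i(\hat x_i-r)-\bar q.$$
Define
$$y_i=2R\Big[\exp\Big(-\frac{i-a}{2\ell}\Big)+\exp\Big(-\frac{b-i}{2\ell}\Big)\Big],\qquad\zeta_i=(y_i-\bar q/3)_+.$$
We have $y_{i-1}+y_{i+1}=2\cosh(1/(2\ell))y_i\le(2+\ell^{-2})y_i$ and $y_i-\bar q/3\le\zeta_i\le y_i$. Therefore $(M\zeta)_i+\ell^{-2}\zeta_i\ge-\bar q$.

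Let $v_i=\hat x_i-r-\zeta_i$. Lemma 2.3(i) gives $\hat x_i\le R$, so $v_a,v_b\le0$. Wherever $v_i>0$, the inequalities above give $(Mv)_i\le-\ell^{-2}v_i$. Thus $v\le0$ on $[a,b]$. Since $\zeta$ vanishes on $[a+D-1,b-D+1]$, we have $\hat x_i\le r$ there.

Now let $a+D\le i\le b-D$. If $\hat x_i\le0$, then $\hat s_i\ge0$ by (3.2). Otherwise,
$$\hat x_i-\hat s_i=\hat x_{i-1}+\hat x_{i+1}-\hat x_i-q_i\le2r-\bar q.\qquad\square$$

**Corollary 3.4.** *Suppose that $q_i\ge\bar q\ge4\nu_k$ and $x_i^k\le s_i^k$ for $a\le i\le b$. Take $R,D$ as in Lemma 3.3 with $\ell=1$. Then, for every choice of the subsequent parameters and every $l\ge0$,*
$$x_i^{k+l}\le s_i^{k+l},\qquad x_i^{k+l}\le\max\{x_i^k,2\nu_k\}\qquad(a+lD\le i\le b-lD).$$

*Proof.* Apply Lemma 3.3 inductively. The parameter $\nu$ does not increase, and each iterate is a convex combination of its predecessor and the corresponding Newton point. □

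Before turning to lower bounds, we record what a good choice of parameters can achieve. The potential function and the exponent in the next proof are due to Vladu [12]. We only transfer his argument to the directions (3.2).

**Proposition 3.5.** *Let $\psi$ be arbitrary, let $z^0$ lie on the smoothing path, and let $0<\varepsilon<\mu_0$. With $\alpha_k=1$ and suitable $\sigma_k$, Algorithm 3.1 terminates within $Cn^{1/3}\ln(2\mu_0/\varepsilon)$ iterations, where $C$ is absolute.*

*Proof.* Let $t(\nu)=x(\nu)/\nu$, $A=\operatorname{diag}(t)M\operatorname{diag}(t)$ and $r=(I+A)^{-1}e$. Then $r\ge0$ and $V:=e^Tr\in[0,n]$. A prime denotes differentiation with respect to $\ln\nu$. Differentiating $Mx+q=\nu^2/x$ gives $v:=(\ln t)'=2r-e\ge-e$. Since $Ar=e-r$,
$$V'=-r^TA'r=-2\sum_iv_ir_i(1-r_i)=\frac12\sum_i(v_i^3-v_i).$$
Using $|v_i|^3\le v_i^3+2$ and $\sum_iv_i\le n$, we get $\|v\|_3^3\le2V'+3n$. By Hölder's inequality, the integral of $\|v\|_3$ over a unit interval of $\ln\nu$ is at most $(5n)^{1/3}$.

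Fix a small absolute constant $\eta>0$. We can therefore descend from $\nu_0$ to $\varepsilon/2$ in the stated number of steps, in such a way that $\Delta=\ln t(\nu_{k+1})-\ln t(\nu_k)$ always satisfies $\|\Delta\|_3\le\eta$.

Write $x^k=x(\nu_k)(e+a^k)$, $s^k=s(\nu_k)(e+b^k)$ and $\rho^k=|a^k|+|b^k|$. We show by induction that $\|\rho^k\|\le\eta$, starting from $\rho^0=0$. By (2.1),
$$|\omega_i|\le C\rho_i^k\min\{x_i^k,s_i^k\}\le C\rho_i^k\nu_k.$$
Hence Lemma 2.1 gives
$$\sqrt{\kappa_i^k}\,t_i(\nu_k)=1+O(\rho_i^k),\qquad\beta_i^k/\sqrt{\kappa_i^k}=2+O\big((\rho_i^k)^2\big).$$
Put $\theta_i=\sqrt{\kappa_i^k}\,t_i(\nu_{k+1})=1+O(\rho_i^k+|\Delta_i|)$. Then (3.2) becomes
$$\theta_ia_i^{k+1}+\theta_i^{-1}b_i^{k+1}=2-\theta_i-\theta_i^{-1}+O\big((\rho_i^k)^2\big)=O\big((\rho_i^k)^2+\Delta_i^2\big).$$
Positive definiteness of $M$ gives $(a^{k+1})^Tb^{k+1}\ge0$. Squaring and summing, we obtain
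$$\|\rho^{k+1}\|\le C(\|\rho^k\|_4^2+\|\Delta\|_4^2)\le2C\eta^2\le\eta.$$
At the last iterate, $\|H(z^k)\|\le(\sqrt2+C\eta)\nu_k\le\varepsilon$. □

## 4. Examples and Lower Bounds

### 4.1. Algorithm 3.1 for a fixed smooth obstacle

**Example 4.1.** Let $F\in C^2[0,1]$ with $F(0),F(1)\le0$, and let $U$ be the least concave majorant of $F_+$, which solves the continuous obstacle problem. Assume that
$$F''(y_0)<0\quad\text{and}\quad F(y_0)<U(y_0)$$
at some $y_0\in(0,1)$, and put $\psi_i=F(i/N)$. The parabola $F(y)=1-8(y-\frac12)^2$ is one instance.

**Theorem 4.2.** *For Example 4.1, the following statements hold.*

(i) *Fix $\sigma,\delta,\mu_0$ and $B>0$. There is $c>0$ such that, for large $n$, every run obeying (3.1) with $\|x^0\|_\infty,\|s^0\|_\infty\le B$ satisfies*
$$\max\{\mu_k,\|x^k-x^*\|_\infty\}\ge c\qquad\text{for all }k\le cn/\ln^3n.$$

(ii) *There is $c>0$ such that, for large $n$, every run with $x^0=0$, $s^0=q$, $\mu_0\le cn^{-2}$ and arbitrary $\sigma_k,\alpha_k$ satisfies $\|x^k-x^*\|_\infty\ge c$ for all $k\le cn/\ln n$.*

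*In both cases, $\|H(z^k)\|\ge cN^{-2}$ for these $k$.*

*Proof.* Let $i_*$ be a node nearest to $Ny_0$. There is an interval $I_0$ of at least $cn$ nodes, centered at $i_*$, on which $q_i\ge\bar q:=c_1N^{-2}$ for a constant $c_1>0$. The piecewise linear interpolant of $u^*$ is concave, nonnegative and at least $F-o(1)$. Therefore
$$x_{i_*}^*\ge U(y_0)-F(y_0)-o(1).\tag{4.1}$$
In Lemma 3.3 we may take $R=CN$, so $D\le C\ell\ln n$. Part (ii) now follows from Corollary 3.4 and (4.1).

For (i), put $\lambda_k=\alpha_k\sigma_k\mu_k/\mu_{k+1}\in(0,1]$. Then
$$\frac{z^{k+1}}{\nu_{k+1}}=(1-\lambda_k)\frac{z^k}{\nu_k}+\lambda_k\frac{\hat z^k}{\hat\nu_k}.\tag{4.2}$$
Let $\ell_0=1+2B/\nu_0$. If $4\ell_k\nu_k\le\bar q$, put $\ell_{k+1}=\ell_k$. Otherwise, put $\ell_{k+1}+1=(1+3\lambda_k)(\ell_k+1)$. Obtain $I_{k+1}$ from $I_k$ by deleting $D$ nodes at each end, with $D$ computed for $\ell=\ell_k$. We claim that
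$$x_i^k-s_i^k\le(\ell_k-1)\nu_k,\qquad x_i^k\le2\ell_k\nu_k\qquad(i\in I_k).\tag{4.3}$$
This holds for $k=0$. The induction step follows from Lemma 3.3 and (4.2). In the first case, $\hat x_i^k\le\hat s_i^k$ on $I_{k+1}$. In the second, we use
$$(1-\lambda_k)(\ell_k-1)+4\lambda_k\ell_k\le\ell_{k+1}-1.$$

It remains to bound $\ell_k$. A full step multiplies $\ell_l+1$ by at most $4$ and gives $\mu_{l+1}\le\min\{\mu_l/2,\mu_l^2\}$. Thus at most $C+\log_2\ln(2+1/\mu_k)$ of the first $k$ steps are full. Every other step has $\alpha_l\le\delta$, and then
$$\lambda_l\le\frac{\alpha_l\mu_l}{1-\delta}\le\frac{2(\mu_l-\mu_{l+1})}{1-\delta}.$$
These numbers have a bounded sum. Consequently,
$$\ell_k\le C\ln^2(2+1/\mu_k).\tag{4.4}$$
If $\ell_{k+1}>\ell_k$, then $4\ell_k\nu_k>c_1N^{-2}$, and (4.4) forces $\mu_k\ge N^{-3}$ for large $n$. Hence $\ell_k\le C\ln^2n$ for all $k$.

Each iteration therefore deletes at most $C\ln^3n$ nodes, and $i_*\in I_k$ for $k\le cn/\ln^3n$. For these $k$, (4.3) and (4.4) give $x_{i_*}^k\le C\mu_k\ln^2(2+1/\mu_k)$. By (4.1), either $\mu_k\ge c$ or $x_{i_*}^*-x_{i_*}^k\ge c$.

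The bound on $\|H(z^k)\|$ follows from $\|H(z^k)\|\ge\mu_k$ and Lemma 2.3(ii). □

Part (i) applies even when $(x^0,s^0)$ is the exact solution.

### 4.2. Algorithm 3.1 for a comb-shaped obstacle

We now allow arbitrary parameters, an arbitrarily large $\mu_0$, and a well-centered initial point. Throughout this subsection, $n$ exceeds a sufficiently large absolute constant.

**Example 4.3.** Put
$$m=2\big\lceil N^{1/4}\sqrt{\ln N}\big\rceil,\qquad W=10m^2,\qquad L=\big\lceil5m\sqrt N\big\rceil,\qquad K=\Big\lfloor\frac N{64L}\Big\rfloor-1.$$
For $1\le j\le K$, the $j$-th *tooth* is $T_j=\{i:|i-i_j|\le m\}$, where $i_j=\lceil N/2\rceil+jL$. Define
$$E_i=\frac N8-\frac8N\Big(i-\frac N2\Big)^2,\qquad\psi_i=\begin{cases}E_i-2(i-i_j)^2,&i\in T_j,\\0,&i\text{ lies in no tooth}.\end{cases}$$
Thus the teeth have rounded tips that touch the parabola $E$. The entries of $\psi$ lie in $[0,N/8]$ and are integer multiples of $1/(8N)$.

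**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. In Example 4.3, let $\tau\in[0,1]$ and suppose that*
$$\nu_0\ge1,\qquad x^0>0,\qquad s^0=Mx^0+q,\qquad\tfrac12\nu_0^2e\le x^0s^0\le\nu_0^2e.\tag{4.5}$$
*Then every run of Algorithm 3.1 satisfies*
$$\|x^k-x^*\|_\infty\ge\sqrt N\quad\text{and}\quad\|H(z^k)\|\ge N^{-3/2}\qquad\text{for all }k\le\frac{c\,n^{1/4}}{\sqrt{\ln n}}.$$

We prepare the proof with two lemmas, both under assumption (4.5). The parameters satisfy
$$m=o(L),\quad L=o(N),\quad W=o(N),\quad N=o(mL),\quad N=o(W^2).\tag{4.6}$$
All nodes within distance $L/2$ of some $i_j$ belong to $J=\{i:|i-N/2|\le N/64\}$. On $J$, consecutive values of $E$ differ by at most $1/4$.

Let $p_i=i(N-i)/N$, so that $p_i(Mp)_i\le1/2$. Since $u^0\ge x^0$, (4.5) gives $u_i^0(Mu^0)_i\ge\nu_0^2/2$. Lemma 2.2, applied to $\nu_0p-u^0$, yields $u^0\ge\nu_0p$. Also $\Phi(z^0)\le0$ by (2.2). Lemmas 3.2 and 2.3(i) now show that, for every $k$,
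$$0<u_i^k\le N/8+\nu_kN/2\quad(1\le i\le n),\qquad u_i^k\ge\nu_kN/5\quad(i\in J).\tag{4.7}$$

Put $g^k=u^k-E$. On the teeth, $g_i^k\le x_i^k\le g_i^k+2m^2$. We say that a tooth is

- *low* at time $k$ if $g_i^k<W$ at one of its nodes;
- *fresh* at time $k$ if it is not low at any of the times $0,\dots,k$;
- *caught* at time $k$ if $\nu_k<1$ and $x_i^k\le\min\{0,s_i^k\}$ at all its nodes.

If $\nu_k\ge1$, then (4.7) gives $g_i^k\ge3\nu_kN/40\ge\nu_kW$ on $J$, so no tooth is low. In particular, all teeth are fresh at time $0$. It also follows that, at any time, a tooth that is not low satisfies
$$x_i^k\ge W\max\{1,\nu_k\}\ge W(1+\nu_k)/2.\tag{4.8}$$

**Lemma 4.5.** *If $T_j$ is fresh at time $k$, then for $i\in T_j$,*
$$\kappa_i^k\le25/W^2,\qquad s_i^{k+1}\ge-(1+\nu_{k+1}).$$

*Proof.* By induction, starting from $s^0>0$, we may assume that $s_i^k\ge-(1+\nu_k)$. By (2.2) and (4.8), also $s_i^k\le1+\nu_k$. Hence $x_i^k-s_i^k\ge W(1+\nu_k)/3$, and Lemma 2.1(iii) gives the bound on $\kappa_i^k$. By (3.2), Lemma 2.3(i) and (4.6),
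$$\hat s_i^k\ge-\frac{25}{W^2}\Big(\frac N8+\frac{\hat\nu_kN}2\Big)\ge-(1+\hat\nu_k).$$
Taking the convex combination of $z^k$ and $\hat z^k$ completes the induction. □

**Lemma 4.6.** *If no tooth is caught at time $k+1$, then at most two teeth are fresh at time $k$ and low at time $k+1$.*

*Proof.* Let $T_j$ be such a tooth. We show that it is the leftmost or the rightmost low tooth at time $k+1$. Unindexed iterates refer to that time.

Since a tooth is low, $\nu<1$. Thus $0<u_i\le N$ and $x_i\ge-N/8$. Outside the teeth, $x_i=u_i$, so (2.2) and (4.7) give
$$s_i\le5/N\qquad(i\in J\text{ in no tooth}).\tag{4.9}$$
Lemma 4.5, Lemma 2.1(i) and (3.3) give
$$-2\le s_i\le\frac{10}W+\frac{25}{W^2}(-x_i)_+\le1\qquad(i\in T_j).\tag{4.10}$$

We first bound the variation of $g$ on $T_j$. Write $\partial u_i=u_{i+1}-u_i$, so that $\partial u_{i-1}-\partial u_i=s_i$. By (4.9) and (4.10), the positive parts of $s_i$ over $|i-i_j|\le L/2$ sum to at most $2m+2$. This range contains at least $L/3$ consecutive increments on each side of $T_j$. Since $0<u\le N$, some increment on the right is at most $3N/L$, and some increment on the left is at least $-3N/L$. Consequently,
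$$|\partial u_i|\le2m+2+3N/L\qquad(i\in T_j).$$
By (4.6), the increments of $g$ on $T_j$ have absolute value at most $3m$. Hence $g$ varies by at most $6m^2$ there.

If $g_i<-W$ somewhere on $T_j$, it follows that
$$x_i\le-W+8m^2\le-2\le s_i$$
throughout $T_j$, and the tooth is caught. This is excluded by hypothesis. Therefore, using (4.10),
$$g_i\ge-W,\qquad s_i\le35/W\qquad(i\in T_j).\tag{4.11}$$

Suppose now that there are low teeth on both sides of $T_j$. Among the tooth nodes with $g_i<W$, let $a$ be the last one to the left of $T_j$ and $b$ the first one to its right. Every tooth node in $(a,b)\setminus T_j$ has $x_i\ge W$, and hence $s_i\le1/W$ by (2.2), whatever its history. Let $\chi$ be the indicator of the tooth nodes. Since $(ME)_i=16/N$, we obtain
$$(Mg)_i\le-\frac{11}N+\frac{35}W\chi_i\qquad(a<i<b).$$
Moreover, $b-a\ge L$ and
$$\sum_{a<i<b}\chi_i\le(2m+1)\Big(\frac{b-a}L+2\Big)\le\frac{9m(b-a)}L.$$

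Let $G$ be the Green's function of $[a,b]$ with pole $i_j$. It vanishes at $a$ and $b$, is affine on each side of $i_j$, and has maximum
$$\bar G=\frac{(i_j-a)(b-i_j)}{b-a}\ge\frac{L-m}2\ge\frac L3.$$
Its sum is $\bar G(b-a)/2$. The value $g_{i_j}$ equals a convex combination of $g_a$ and $g_b$ plus $\sum_iG_i(Mg)_i$. Since $m/(WL)=o(1/N)$ by (4.6),
$$g_{i_j}\le W+\bar G(b-a)\Big(-\frac{11}{2N}+\frac{315m}{WL}\Big)\le W-\frac{5L^2}{3N}<-W.$$
The last inequality uses $L^2/N\ge5W/2$. This contradicts (4.11). □

*Proof of Theorem 4.4.* We need two values of the solution. The tangent line to $E$ at $i_j$ is nonnegative on $[0,N]$, because $|i_j-N/2|\le N/64$. It therefore lies above $\psi$. Since $(Mu^*)_i=0$ wherever $u_i^*>\psi_i$, Lemma 2.2 shows that the line also lies above $u^*$. Hence
$$x_{i_j}^*=0.\tag{4.12}$$
Concavity of $u^*$, together with $u_N^*=0$, $E_{i_j}\le N/8$ and $N-i_j\ge N/4$, gives $u_{i_j+m/2}^*\ge E_{i_j}-m/4$. Thus
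$$x_{i_j+m/2}^*\ge m^2/2-m.\tag{4.13}$$

Let $D=\lceil2\ln(3N)\rceil+1$, and consider any
$$k\le\min\Big\{\frac{K-1}2,\ \frac{m/2-1}D\Big\}.$$
The right side is at least $cn^{1/4}/\sqrt{\ln n}$.

If no tooth is caught at any time up to $k$, then Lemma 4.6 leaves a fresh tooth $T_j$ at time $k$. By (4.12), $x_{i_j}^k-x_{i_j}^*\ge W$.

Otherwise, some $T_j$ is caught at a time $k_1\le k$. For $|i-i_j|\le m-1$, we have $q_i=4+16/N$. Apply Corollary 3.4 to this interval at time $k_1$, with $\bar q=4$ and $R=N$. It gives $x_{i_j+m/2}^k\le2$. By (4.13), the error at this node is at least $m^2/2-m-2$.

In both cases, $\|x^k-x^*\|_\infty\ge\sqrt N$. Lemma 2.3(ii) gives the bound on $\|H(z^k)\|$. □

**Remark 4.7.** The iteration is homogeneous in $(\psi,z)$. Multiplying the obstacle and the initial point by $8N^2$ gives an integer obstacle bounded by $N^3$, with $\|H(z^k)\|>1$ over the same range of $k$. For this instance and these initial points, the lower bound holds for every tolerance $\varepsilon<1$ admitted in [10].

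## 5. Conclusions

Under the assumptions of Theorem 4.2, the algorithm of [10] needs a nearly linear number of iterations on a fixed smooth obstacle. This agrees with the growth in its reported experiments. A centered start and better parameters reduce the growth, but cannot make it polylogarithmic. Specifically, start on the smoothing path at $\nu_0=1$ and take $\varepsilon=n^{-2}$. By Theorem 4.4 and Proposition 3.5, for every $\tau\in[0,1]$, the iteration count with the best parameters on the worst obstacle lies between
$$c\,\frac{n^{1/4}}{\sqrt{\ln n}}\qquad\text{and}\qquad C\,n^{1/3}\ln n.$$
We have not determined the exact exponent. Theorem 4.4 also does not cover increases of the smoothing parameter, other smoothing functions, or initial points outside (4.5).
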